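# A Sharp Memory Threshold for Limit Order Book Diffusion Models with Contractive Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for diffusion forecasts of limit order books (LOBs) assume a contractive recurrent state, a Hölder oracle noise predictor and, separately, exponential mixing. We ask how much mixing the first two assumptions already provide. We study snapshots made of a return on a finite tick grid and bounded continuous queues. The conditional densities are bounded above and below, and have smoothness $a$ in the queues. For a smooth contractive encoder and an oracle that is Hölder in the state at one noise level, the answer changes at $a=1/2$. Above this value, the stationary law is unique and the worst-case mixing rate is exactly $n^{1/2-a}$. At $a=1/2$, it is unique but need not be strongly mixing. Below, one linear encoder and one infinitely differentiable oracle can support two stationary markets with opposite drifts. In that regime, the worst-case mixing time with a look-back window of length $s$ is $\exp(s^{1-2a+o(1)})$.

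## 1 Introduction

LOBGrad, proposed by Chen, Liu, Xu and Yang [1] on the basis of TimeGrad [2], forecasts the next return and queue profile with a diffusion model conditioned on a recurrent state. Its theory shows that a contractive recurrence removes the window length from the approximation exponent. Exponential mixing of the data is a further hypothesis.

This hypothesis looks redundant when the state summarizes the whole past. A contraction forgets old inputs geometrically, and so does every Hölder function of its state, including the oracle noise predictor. The oracle, in turn, determines the law of the next snapshot. Must the market then forget geometrically too?

It need not. Discrete returns can be stored without loss in the digits of a contractive state. They can later reappear as fine oscillations of the queue density, to which the oracle is exponentially insensitive. The smoothness $a$ of that density limits how much can reappear.

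Under Assumption 1 below, we make three contributions. (1) We find the exact worst-case mixing rate $n^{1/2-a}$ for $a>1/2$. (2) We show that uniqueness of the stationary law is guaranteed if and only if $a\ge1/2$, with no restriction on the constants at the endpoint. (3) We determine the worst-case effect of a finite window on both sides of the threshold.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems and proves the upper bounds. Section 5 constructs the matching examples, and Section 6 concludes.

## 2 Related Work

**Stability of recurrent forecasters.** Song [3] proves geometric decay of the first-chaos coefficients of a contractive recurrence with independent Gaussian inputs and a Lipschitz readout. Pathak and Chakraborty [4] prove geometric ergodicity of a closed-loop generative forecaster after adding noise to its hidden state. General results on observation-driven models [5, 6] control the observation law in total variation as the state varies. A Hölder oracle controls this law only after Gaussian convolution. The logarithmic instability of deconvolution is classical [7]; our subject is its effect on the dynamics.

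**Chains of infinite order.** For positive kernels on a finite alphabet, square-summable variations imply uniqueness [8], and Gallesco and Takahashi [9] give mixing rates. Johansson, Öberg and Pollicott [10] prove uniqueness for variations $o(n^{-1/2})$. Berger, Conache, Johansson and Öberg [11] allow log-variations $Cn^{-1/2}$ with $C<2$, and conjecture failure for large $C$. Our endpoint lies at this critical scale with an arbitrary constant, so these criteria do not decide it. We use the finite dimension of the encoder to pass to a chain below the critical scale.

Our non-uniqueness example adapts the hierarchical majorities of Bramson and Kalikow [12] and of Berger, Hoffman and Sidoravicius [13]. The new element is a relay that carries those majorities past a smooth oracle. Storing symbols in the digits of a recurrent state goes back at least to [14].

## 3 Methodology

### 3.1 Limit Order Book Representation

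A snapshot is $y=(r,x)\in\mathcal Y=\mathcal R\times[-1,1]^q$. The return $r$ lies in a finite set $\mathcal R\subset\mathbb R$, and $x$ is the rescaled queue vector. We write $dy$ for the uniform probability measure on $\mathcal Y$. Densities and $L^2$ norms refer to this measure.

### 3.2 Encoder and Oracle

**Recurrent encoder.** As in [1], let $F_y(h)=\Phi(Py+h)$, where $h\in\mathcal H=[-1,1]^m$ and $P$ is linear. For a word $\mathbf y$, let $F_{\mathbf y}$ apply these maps in time order. With look-back length $s$, the state is
$$h_t=F_{y_t}\circ\dots\circ F_{y_{t-s+1}}(0).$$
For $s=\infty$ we take the limit, so that $h_t=F_{y_t}(h_{t-1})$.

**Oracle noise predictor.** Given the entire past, $y_t$ has density $p_{h_{t-1}}$. At noise level $\bar\alpha\in(0,1)$, the oracle is
$$\bar g(h,z)=\mathbb E\big[\varepsilon\mid\sqrt{\bar\alpha}\,Y+\sqrt{1-\bar\alpha}\,\varepsilon=z\big],$$
where $Y\sim p_h$ and $\varepsilon$ is an independent standard Gaussian vector.

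### 3.3 Rollouts and Memory

Let $\mathbb P_\omega$ be the law of $(y_t)_{t\ge1}$ given the past $\omega=(y_t)_{t\le0}$, and let $\mathcal F_t=\sigma(y_u:u\le t)$. Define
$$\Delta(n)=\sup_{\omega,\omega'}\ \sup_{E\in\sigma(y_t:\,t>n)}|\mathbb P_\omega(E)-\mathbb P_{\omega'}(E)|,\qquad t_{\rm mix}=\min\{n:\Delta(n)\le\tfrac14\}.$$
A *stationary law* is the law of a stationary process with the prescribed conditional densities. Its strong mixing coefficient $\alpha(n)$, taken between $\mathcal F_0$ and $\sigma(y_t:t>n)$, is at most $\Delta(n)$.

## 4 Theoretical Guarantees

**Notation.** States carry the sup-norm. Positive constants $C,c$ may change from line to line and never depend on $n$, $s$ or the states. We set $D(h,h')=\log(2e/\|h-h'\|)\ge1$.

**Assumption 1.** There are $\lambda\in(0,1)$, $\beta_0\in(0,1]$, $L\ge1$ and $a>0$ such that the following hold.

- **(E)** The map $\Phi:\mathbb R^m\to\mathbb R^m$ has a locally Hölder derivative. Each $F_y$ maps $\mathcal H$ into itself and is $\lambda$-Lipschitz there.
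- **(O)** At one noise level, $|\bar g(h,z)-\bar g(h',z)|\le L(1+|z|)^L\|h-h'\|^{\beta_0}$.
- **(S)** We have $1/L\le p_h\le L$. Every finite difference of $p_h(r,\cdot)$ of order $\lfloor a\rfloor+1$ and step $u$ is bounded by $L|u|^a$.

**Remark 1.** Condition (E) is the contractive recurrence of [1] with smoothness exponent above one, and (O) follows from the oracle assumption there. Condition (S) replaces the mixing hypothesis. For non-integer $a$, its second part is Hölder smoothness of order $a$.

**Theorem 1 (Guaranteed forgetting).** *Suppose Assumption 1 holds and $s=\infty$. A stationary law exists.*

1. *If $a>1/2$, it is unique and $\alpha(n)\le\Delta(n)\le Cn^{1/2-a}$.*
2. *If $a=1/2$, it is unique.*

**Theorem 2 (Sharpness).** *Let $\mathcal R=\{\pm1,\pm2\}$, $q\ge1$, $\lambda\in(0,1)$ and $s=\infty$. The following occur under Assumption 1, with a linear encoder of dimension three and $1/2\le p_h\le3/2$.*

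1. *For every $a\ge1/2$ and integer $B\ge1$, some model has $\alpha(n)\ge cn^{1/2-a}$ for all $n\ge1$. At each noise level, its oracle has bounded derivatives in $(h,z)$ of orders $1,\dots,B$.*
2. *For every $a<1/2$, some model has two stationary laws, with $\mathbb Er_0\ge1/3$ and $\mathbb Er_0\le-1/3$. At each noise level, its oracle has bounded derivatives of every positive order.*

**Theorem 3 (Finite windows).** *Suppose Assumption 1 holds and $s<\infty$.*

1. *If $a>1/2$, then $\Delta(n)\le Cn^{1/2-a}$ uniformly in $s$. The model of Theorem 2(1) has $\alpha(n)\ge cn^{1/2-a}$ for $1\le n\le s/8$.*
2. *If $a<1/2$, then $t_{\rm mix}\le\exp(Cs^{1-2a})$. On the snapshot space of Theorem 2, there is a sequence of models, satisfying Assumption 1 with constants independent of $s$, for which $t_{\rm mix}\ge\exp(s^{1-2a-o(1)})$.*

**Remark 2.** The denoising risk barely registers these effects. Truncating an infinite window to length $s$ moves the state by at most $2\lambda^s$. By (O), this costs $O(\lambda^{2\beta_0s})$ in excess risk at that noise level, under every stationary law. The derivative bounds in Theorem 2 depend on the noise level, as the fixed schedule of [1] permits. All statements concern the conditional laws $p_h$, rather than a discretized sampler for them.

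### 4.1 From the Oracle to the Density

**Lemma 1.** *Under (O) and (S), the difference $f=p_h-p_{h'}$ satisfies, for every multi-index $\nu$,*
$$\Big|\int y^\nu f\,dy\Big|\le C^{|\nu|+1}\|h-h'\|^c,\tag{1}$$
$$\|f\|_2\le C\,D(h,h')^{-a}.\tag{2}$$
*Moreover, $p_h(y)$ is jointly continuous.*

*Proof.* Put $\delta=\|h-h'\|^{\beta_0}$, and let $\rho_h$ be the Lebesgue density of the noised target. Since $\nabla\log\rho_h=-\bar g(h,\cdot)/\sqrt{1-\bar\alpha}$,
$$\log(\rho_h/\rho_{h'})(z)=A+O\big(\delta(1+|z|)^{L+1}\big)$$
for a number $A$. Both Kullback–Leibler divergences between these densities are nonnegative, so $|A|\le C\delta$.

Put $\Lambda=\bar\alpha/(1-\bar\alpha)$ and $w=\sqrt{\bar\alpha}\,z/(1-\bar\alpha)$. Up to a Gaussian factor independent of $h$, the density $\rho_h(z)$ equals
$$M_h(w)=\int e^{w\cdot y-\Lambda|y|^2/2}p_h(y)\,dy.$$
The inequality $|u-v|\le\max(u,v)|\log(u/v)|$ now gives
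$$|M_h(w)-M_{h'}(w)|\le C\delta e^{C|w|}.\tag{3}$$

Let $R$ bound all coordinates on $\mathcal Y$, and set $\xi_i=1-e^{y_i-R}\in[0,\varrho_0]$, where $\varrho_0<1$. The integral $I_\iota=\int\xi^\iota e^{-\Lambda|y|^2/2}f\,dy$ is at most $2\varrho_0^{|\iota|}$ in absolute value. Expanding $\xi^\iota$ and applying (3) also bounds it by $C^{|\iota|+1}\delta$. A geometric mean with small weight on the second bound gives
$$|I_\iota|\le C\delta^c\varrho_1^{|\iota|},\qquad\varrho_1<1.$$
As a function of $\xi$, the expression $y^\nu\exp(\Lambda\sum_iy_i^2/2)$ is holomorphic in the unit polydisc. It is bounded by $C^{|\nu|+1}$ on a polydisc of fixed radius $\varrho_2\in(\max(\varrho_0,\varrho_1),1)$. Its Taylor coefficients are therefore at most $C^{|\nu|+1}\varrho_2^{-|\iota|}$. Summing them against $I_\iota$ proves (1).

By Jackson's theorem on a cube [15, Ch. 12], a function satisfying (S) is within $Ck^{-a}$, uniformly, of a polynomial of degree at most $k$. Apply this for each $r$ and interpolate in $r$. We obtain a polynomial $Q$ of degree at most $k+|\mathcal R|$ with $\|f-Q\|_\infty\le Ck^{-a}$. Chebyshev expansion in $x$ shows that its coefficients have absolute sum at most $C^k$. Hence
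$$\|f\|_2^2=\int f(f-Q)\,dy+\int fQ\,dy\le Ck^{-a}\|f\|_2+C^k\|h-h'\|^c.$$
For large $D=D(h,h')$, take $k$ to be the integer part of a small multiple of $D$. This proves (2), which is trivial for bounded $D$.

The same approximation shows that $\{p_h\}$ is relatively compact in $C(\mathcal Y)$. Continuity in $L^2$ therefore implies continuity in sup-norm. ∎

The chain of pasts is thus Feller on a compact space, so a stationary law exists.

### 4.2 Mixing Rates

We prove Theorem 1(1) and the upper bounds of Theorem 3.

Fix pasts $\omega,\omega'$. Let $U_t$ be the likelihood ratio of $\mathbb P_{\omega'}$ to $\mathbb P_\omega$ for the first $t$ snapshots, and take expectations under $\mathbb P_\omega$. After $t$ common inputs, the two states differ by at most $2\lambda^t$, and they coincide if $t\ge s$. By (2) and (S), the $\chi^2$ divergence between the next conditional laws is at most
$$v_t=C(t+1)^{-2a}\mathbf 1\{t<s\}.$$
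In the cases considered, $V_t=\sum_{u\ge t}v_u$ is finite. The martingale $U_t$ then satisfies
$$\mathbb EU_t^2\le e^{V_0},\qquad\mathbb E(U_u-U_t)^2\le e^{V_0}V_t\quad(t\le u\le\infty).$$
Cauchy–Schwarz, applied to $U_t=(U_t\wedge1)(U_t\vee1)$, gives $\mathbb E(U_t\wedge1)\ge\eta:=(1+e^{V_0})^{-1}$. Equivalently, $\frac12\mathbb E|U_t-1|\le1-\eta$.

Let $E\in\sigma(y_t:t>n)$ and $j\le n$. The variable $\mathbb P_\omega(E\mid\mathcal F_j)$ lies in an interval of length $\Delta(n-j)$. So every centered $\mathcal F_j$-measurable variable $X$ satisfies
$$|\mathbb E[X\mathbf 1_E]|\le\tfrac12\mathbb E|X|\,\Delta(n-j).$$
For $J\le J'\le n$, split $U_\infty-1$ at times $J$ and $J'$. Taking suprema gives
$$\Delta(n)\le(1-\eta)\Delta(n-J)+\sqrt{e^{V_0}V_J}\,\Delta(n-J')+\sqrt{e^{V_0}V_{J'}}.\tag{4}$$

Suppose $b=a-1/2>0$. We may take $\eta$ independent of $s$. With $J'=\lfloor n/2\rfloor$, we obtain
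$$\Delta(n)\le(1-\eta)\Delta(n-J)+CJ^{-b}\Delta(\lceil n/2\rceil)+Cn^{-b}.$$
Choose $J$ with $C(2/J)^b\le\eta/4$. Then choose $n_0>2J+2$ with $(1-\eta)(1-J/n_0)^{-b}\le1-\eta/2$. Induction gives
$$\Delta(n)\le\max(n_0^b,4C/\eta)\,n^{-b}.$$
Uniqueness follows, since two stationary laws differ by at most $\Delta(n)$ on any event shifted beyond time $n$.

Suppose instead that $a<1/2$ and $s<\infty$. Taking $J=J'=s$ in (4) gives $\Delta(n)\le(1-\eta)\Delta(n-s)$. As $V_0\le Cs^{1-2a}$, we get $t_{\rm mix}\le Cs/\eta\le\exp(Cs^{1-2a})$. ∎

### 4.3 Uniqueness at the Threshold

At $a=1/2$, the divergences $v_t$ have order $1/t$ with an arbitrary constant. We will reduce them to $o(1/t)$ by removing the past queues from the state. Throughout, $s=\infty$, and $\mathcal A\subset\mathcal H$ is the compact set of states of infinite pasts.

The next lemma uses a maximal-rank argument of the kind familiar from nonlinear state-space models [16, Ch. 7].

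**Lemma 2 (Erasing the queues).** *Under (E), there are an integer $N$, a random vector $\zeta$, a continuous map $\Psi$ with values in $\mathcal A$, and densities $K_h$ on $\mathcal Y^N$, for $h\in\mathcal A$, such that:*

- *(a) $K_h(\mathbf y)$ is jointly continuous, and $\|K_h-K_{h'}\|_\infty\le C\|h-h'\|^c$.*
- *(b) If $\mathbf y\sim K_h$, then $F_{\mathbf y}(h)$ has the law of $\Psi(h,\zeta)$.*
- *(c) $\Psi(\cdot,\zeta)$ is $\frac12$-Lipschitz. It takes the same value at the states of any two pasts with the same returns.*

*Proof.* Consider the derivative of $F_{\mathbf y}(h)$ in the queue coordinates of $\mathbf y$. Let $d_*\le m$ be its largest rank over $h\in\mathcal A$ and all finite words with interior queues. Fix a maximizing state $h_*$ and word, and keep the returns of that word fixed.

Write the resulting map as $G(h,w,v)$. Here $(w,v)$ are the queue coordinates, with $v\in\mathbb R^{d_*}$. Choose this splitting, and a coordinate projection $\Pi$, so that $\partial_v\Pi G$ is invertible at the maximizer $(h_*,w_*,v_*)$. If $d_*=0$, omit $v$ and let $\zeta$ be constant.

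The inverse function theorem gives open balls $\mathcal B\ni h_*$, $\mathcal W\ni w_*$, $\mathcal V\ni v_*$ and $\mathcal Z$ with the following properties. For $(h,w)\in\mathcal B\times\mathcal W$, the map $v\mapsto\Pi G(h,w,v)$ is a diffeomorphism on $\mathcal V$. Each $\zeta\in\mathcal Z$ has a preimage $\bar v(h,w,\zeta)$ in a fixed compact subset of $\mathcal V$. All queues involved are interior, and
$$\Psi_0(h,w,\zeta)=G\big(h,w,\bar v(h,w,\zeta)\big)$$
has bounded continuous derivatives.

Take a long final segment of a past with state $h_*$. Keep its returns fixed, and let its queues $u$ range over a small nearby interior ball $\mathcal U$. By contraction, the associated map $T_u$ sends $\mathcal H$ into $\mathcal B$. Fix $u_*\in\mathcal U$ and set
$$\Psi(h,\zeta)=\Psi_0(T_{u_*}h,w_*,\zeta).$$
This is $\frac12$-Lipschitz in $h$ if the segment is long enough.

Now fix an infinite return sequence. Let $h(\mathbf x)$ be the state when the last $n$ queues are $\mathbf x\in(-1,1)^{qn}$ and all earlier queues are zero. By maximality of $d_*$ and the chain rule, the map
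$$(\mathbf x,u,w,\zeta)\longmapsto\Psi_0\big(T_uh(\mathbf x),w,\zeta\big)$$
has rank at most $d_*$. Its projection under $\Pi$ is $\zeta$. Hence its $\zeta$-derivatives span the range of its differential, and $\Pi$ is injective on that range. The other partial derivatives lie in that range and are annihilated by $\Pi$, so they vanish.

The domain is connected, so the map equals $\Psi(h(0),\zeta)$. Let $n\to\infty$ and use continuity. It follows that $\Psi_0(T_uh,w,\zeta)=\Psi(h(0),\zeta)$ for the state $h$ of every past with these returns. This proves (c).

Finally, draw $(u,w)$ and $\zeta$ independently from smooth densities $\varphi_1,\varphi_2$, compactly supported in $\mathcal U\times\mathcal W$ and $\mathcal Z$. Set $v=\bar v(T_uh,w,\zeta)$. The concatenated word satisfies (b). On its fixed returns, its density is a constant multiple of
$$\varphi_1(u,w)\,\varphi_2(\Pi G)\,|\det\partial_v\Pi G|\,\mathbf 1_{\mathcal V}(v),$$
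with $G$ evaluated at $(T_uh,w,v)$. This vanishes near $\partial\mathcal V$, and (E) gives (a). ∎

*Proof of Theorem 1(2).*

**Step 1: splitting.** We use Nummelin's splitting [17]. The density $p^N_h$ of the next $N$ snapshots is at least $L^{-N}$. Choose $\epsilon\in(0,1)$ with $\epsilon K_h\le L^{-N}/2$, and write
$$p_h^N=\epsilon K_h+(1-\epsilon)\tilde p_h,\qquad\tilde p_h\ge L^{-N}/2.$$
Let $\mathsf K$ and $\mathsf R$ be the kernels on $\mathcal A$ induced by $K_h$ and $\tilde p_h$. A stationary law is determined by the law $\pi$ of $h_0$, and
$$\pi=\epsilon\pi\mathsf K+(1-\epsilon)\pi\mathsf R,\qquad\text{so}\qquad\pi=\pi\mathsf K\sum_{l\ge0}\epsilon(1-\epsilon)^l\mathsf R^l.$$
Thus $\pi\mathsf K$ determines $\pi$ and is invariant for $\mathsf C=\sum_l\epsilon(1-\epsilon)^l\mathsf R^l\mathsf K$. It suffices to show that $\mathsf C$ has at most one invariant law.

A step of $\mathsf C$ runs a geometric number of blocks from $\tilde p$ and then applies $\Psi$. Let $W$ be the word of returns in those blocks. By Lemma 2(c), the new state is
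$$\Psi\big(F_{(W,0)}(h),\zeta\big),$$
where all queues have been set to zero. Each symbol $(W,\zeta)$ therefore acts as a $\frac12$-contraction. Denote its law from state $h$ by $\mathsf Q_h$.

**Step 2: the divergence is subcritical.** Write $D=D(h,h')$. We claim that, uniformly in the states,
$$\mathrm{KL}(\mathsf Q_{h'}\|\mathsf Q_h)\le C/D,\qquad\mathrm{KL}(\mathsf Q_{h'}\|\mathsf Q_h)=o(1/D)\quad(D\to\infty).\tag{5}$$
The divergence equals $\sum_l\epsilon(1-\epsilon)^l\mathrm{KL}_l$, where $\mathrm{KL}_l$ compares the return words of $l$ blocks.

Common inputs never increase the distance between states. Telescoping, (2) and Lemma 2(a) give $\|\tilde p_h-\tilde p_{h'}\|_2\le CD^{-1/2}$. The lower bound on $\tilde p$, the chain rule and data processing then give $\mathrm{KL}_l\le Cl/D$. By dominated convergence, it remains to prove $\mathrm{KL}_l=o(1/D)$ for each fixed $l$.

For fixed $l$, every return word has probability bounded below. That probability is a finite linear combination of integrals of products of factors $p$ and $K$. Change the initial state from $h$ to $h'$ in one factor at a time. A factor $K$ costs $O(\|h-h'\|^c)$. For a factor $p$ at time $t$, integrate first over $y_t$. This gives
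$$\int\big(p_{h_{t-1}}-p_{h'_{t-1}}\big)(y_t)\,g(y_t)\,dy_t,$$
where $g$ contains the other factors and the indicator of the word.

By joint continuity, these functions $g$ lie in a compact subset of $C(\mathcal Y)$. For any $\delta>0$, finitely many polynomials approximate them all within $\delta$. By (1) and (2), the integral is at most
$$C\delta D^{-1/2}+C_\delta\|h-h'\|^c$$
in absolute value. The word probabilities therefore differ by $o(D^{-1/2})$. Bounding $\mathrm{KL}_l$ by the $\chi^2$ divergence proves (5).

**Step 3: uniqueness.** This step is the analogue of the criterion in [10]. We give a proof because our symbols are not finite-valued.

Let $\mathbb Q_h$ be the law of the symbol sequence from $h$. By (5) and contraction, the divergence between $\mathbb Q_{h'}$ and $\mathbb Q_h$ on the first $n$ symbols is $o(\log n)$, uniformly in $h,h'$.

If uniqueness fails, there are two ergodic invariant laws $\pi_\pm$ of $\mathsf C$ and a $1$-Lipschitz function $f$ with $\pi_-f<0<\pi_+f$. Let $S_n^h$ be the sum of $f$ over states $1,\dots,n$ of the chain started at $h$. Along the same symbols, $|S_n^h-S_n^{h'}|\le2$.

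By the ergodic theorem, there are $h'$ and $j$ such that
$$E_n=\{S_i^{h'}>2\text{ for all }j\le i\le n\}$$
has $\mathbb Q_{h'}(E_n)\ge1/2$ for every $n\ge j$. The entropy inequality
$$\mathbb Q_{h'}(E_n)\log\frac1{\mathbb Q_h(E_n)}\le o(\log n)+\log2$$
shows that $\inf_h\mathbb Q_h(E_n)\ge n^{-o(1)}$.

Run the two-sided stationary chain with marginal $\pi_-$. Extend its partial sums $S_t$ to $t\in\mathbb Z$, with $S_0=0$. Call $t$ a *record* if $S_t\le S_u$ for all $u\le t$. Records exist because $S_t\to+\infty$ as $t\to-\infty$. So the event $O$ that $0$ is a record has positive probability, and it depends only on the past.

Let $T_j$ be the $j$-th positive record time. Kac's return-time formula gives $\mathbb E[T_j\mathbf 1_O]=j$. But $T_j\ge j$ and $S_{T_j}\le0$, so $E_n$ forces $T_j>n$. Hence
$$j\ge\mathbb P(O)\sum_{n\ge j}n^{-o(1)}=\infty,$$
a contradiction. ∎

**Remark 3.** Slow mixing needs both parts of the snapshot, so it does not arise for the return-only or queue-only targets of [1] under Assumption 1. Without queues, (1) makes $p_h$ Hölder in $h$, which is the classical case of geometric variations. Without returns, the map $\Psi$ does not depend on $h$, and Step 1 gives Doeblin's condition.

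## 5 Worst-Case Constructions

### 5.1 Setup

**Returns.** Let $\mathcal R=\{\pm1,\pm2\}$. Define $\tau(r)=2|r|-3$ and $\sigma(r)=\tau(r)\operatorname{sign}(r)$, and abbreviate $\tau_t=\tau(r_t)$, $\sigma_t=\sigma(r_t)$. The functions $1,\tau,\sigma,\operatorname{sign}$ are orthonormal on $\mathcal R$, and
$$r=\tfrac32\operatorname{sign}(r)+\tfrac12\sigma(r).\tag{6}$$
From now on, $x$ denotes the first queue coordinate. The others are uniform.

**Encoder.** Put $\mu=\min(\lambda,1/10)$, $Py=(r,0,x)$ and $\Phi(v)=\mu(v_1,v_3,0)$. Condition (E) holds, and
$$h_t=\Big(\sum_{0\le i<s}\mu^{i+1}r_{t-i},\ \mu x_t,\ 0\Big).$$
For $n\le s$, distinct words of the last $n$ returns give partial sums at least $\mu^n$ apart. The remaining terms total at most $\frac29\mu^n$. Place a smooth plateau around each partial sum. Any $[-1,1]$-valued function of those returns then becomes a smooth $[-1,1]$-valued function of the state, with $i$-th derivatives at most $C_i\mu^{-in}$. We always use these extensions.

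**Oscillations.** For $k\in\{2,4,8,\dots\}$, let $e_k(x)=\sin(2\pi kx)$.

**Lemma 3.** *There are $\kappa\in(0,1/4]$ and smooth functions $\ell_k$, supported in $[-\frac12,\frac12]$, with $|\ell_k|\le1$ and $|\ell_k^{(i)}|\le C_ik^i$. Each is orthogonal to polynomials of degree below $k$, and*
$$\tfrac12\int_{-1}^1\ell_ke_{k'}\,dx=\kappa\,\mathbf 1\{k=k'\}.\tag{7}$$

*Proof.* Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. Define
$$A_k(X)=\Big(\frac{1-X}2\Big)^k\sum_{i=0}^{k-1}(-X)^i=\sum_{j=0}^{2k-1}c_jX^j,\qquad\ell_k(x)=\sum_jc_j\,\phi(2kx+k-j).$$
Each $|c_j|$ is a sum of distinct binomial probabilities, so it is at most one. The bumps have disjoint supports, which gives the bounds. The zero of order $k$ of $A_k$ at $1$ gives the vanishing moments. Finally,
$$\tfrac12\int\ell_k(x)e^{2\pi\mathrm ik'x}\,dx=\frac{A_k(e^{\mathrm i\pi k'/k})}{4k}\int_0^1\phi(u)e^{\mathrm i\pi uk'/k}\,du.$$
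The number $-e^{\mathrm i\pi k'/k}$ is a $k$-th root of unity, and it equals $1$ only when $k'=k$. So the geometric sum in $A_k$ vanishes for $k'\ne k$. Since $A_k(-1)=k$, we obtain (7) with $\kappa=\frac14\int\phi(u)\sin(\pi u)\,du$. ∎

**Lemma 4 (Smoothness of the oracle).** *Let $p_h=1+\sum_j\vartheta_j(h)\psi_j$, with $\sum_j\|\vartheta_j\|_\infty\le1/2$. Suppose each $\psi_j$ is either some $\ell_k(x)$, with weight $b_j=e^{-k/4}$, or a centered function of $r$ bounded by one, with weight $b_j=1$. If*
$$\sum_jb_j\|\vartheta_j\|_{C^B}<\infty,$$
*then at each noise level the oracle has bounded derivatives of orders $1,\dots,B$. The bounds depend on $p$ only through this sum.*

*Proof.* For all $w\in\mathbb R$ and integers $i\ge0$, we claim that
$$\Big|\int x^ie^{wx-\Lambda x^2/2}\ell_k(x)\,dx\Big|\le Ce^{-k/4}\int_{-1}^1e^{wx-\Lambda x^2/2}\,dx.\tag{8}$$
The integral on the right is at least $ce^{3|w|/4}$. The left side is at most $e^{|w|/2}$, which settles the case $|w|\ge k$.

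For $|w|<k$, subtract the Taylor polynomial of degree $k-1$ from $x^ie^{wx-\Lambda x^2/2}$. Cauchy's estimate on the unit circle bounds the remainder on $[-\frac12,\frac12]$ by $2^{1-k}e^{|w|+\Lambda/2}$. Since $2^{-k}e^{k/4}\le e^{-k/4}$, the claim follows.

By (8) and $p_h\ge1/2$, we have $|\partial_h^\iota\partial_w^\nu M_h(w)|\le C_\nu M_h(w)$ for $|\iota|\le B$. The posterior mean is $\nabla_w\log M_h$, and its derivatives are polynomials in these bounded ratios. The oracle is a linear combination of $z$ and the posterior mean. ∎

### 5.2 Slow Mixing

We prove Theorem 2(1) and the lower bound in Theorem 3(1). Let $a\ge1/2$, and set $\theta_j(t)=\operatorname{sign}\sum_{i=1}^{2^j}\tau_{t-i}$, with $\operatorname{sign}0=0$. Give $y_t$ the conditional density
$$1+\epsilon\sum_{j\ge2}2^{-aj}\theta_j(t)\,\ell_{A2^j}(x).$$
Here $\epsilon\in(0,1)$ satisfies $\epsilon\sum_j2^{-aj}\le1/2$, and $A>4B\log(1/\mu)$ is a power of two.

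A difference of order $l=\lfloor a\rfloor+1$ and step $u$ is at most
$$C\sum_j2^{-aj}\min\{1,(2^j|u|)^l\}\le C|u|^a,$$
so (S) holds. Lemma 4 applies because $\sum_j\mu^{-B2^j}e^{-A2^j/4}<\infty$.

Under the stationary law, the returns are independent and uniform. Given all returns, the queues are independent.

Given $n\le s/8$, choose $N=2^j\in[4n,8n)$ and put $M=N/4$. Define
$$f=\operatorname{sign}\sum_{-N/2<u\le0}\tau_u,\qquad g=\operatorname{Im}\prod_{M<t\le2M}\big(1+\mathrm iM^{-1/2}e_{AN}(x_t)\big).$$
The variable $f$ is centered and $\mathcal F_0$-measurable. The variable $g$ depends only on times after $n$, and $|g|\le\sqrt e$.

Let $b=\kappa\epsilon N^{-a}M^{1/2}\le1/8$. By (7),
$$\mathbb E[g\mid\text{returns}]=\operatorname{Im}\prod_{M<t\le2M}\Big(1+\frac{\mathrm ib\,\theta_j(t)}M\Big).$$
This differs from $bM^{-1}\sum_t\theta_j(t)$ by at most $\sinh b-b\le b^3$.

For each such $t$, we have $f\theta_j(t)=\operatorname{sign}(S)\operatorname{sign}(S+S')$, where $S,S'$ are independent sums of $N/2$ fair signs. Conditioning on $|S|$ and $|S'|$ gives
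$$\mathbb E[f\theta_j(t)]=\tfrac12-\tfrac12\mathbb P(S=0)^2\ge\tfrac38.$$
Thus $\operatorname{Cov}(f,g)\ge\frac38b-b^3\ge b/4$. The covariance inequality $|\operatorname{Cov}(f,g)|\le4\alpha(n)\|f\|_\infty\|g\|_\infty$ yields $\alpha(n)\ge cn^{1/2-a}$. ∎

### 5.3 Two Markets with the Same Oracle

We prove Theorem 2(2). Let $a<1/2$ and $s=\infty$.

To persist, information must pass from the queues back into the returns. A return probability that reads a very fast oscillation directly would make the oracle rough. We therefore first copy the signal to a much slower oscillation.

**Construction.** Set
$$n_j=4^{j^3},\qquad k_j=4^{j^3+j},\qquad k'_j=2\cdot4^j,\qquad\epsilon_j=2^{-j}k_j^{-a},\qquad\eta_j=4^{-j^2}.$$
All the frequencies $k_j,k_j'$ are distinct powers of two. Put $\gamma_j=\kappa^2\eta_j^2\epsilon_j$. Then
$$n_j\gamma_{j+1}^2=4^{(1-2a)j^3-O(j^2)}.$$
Choose $J\ge4$ so that $n_j\gamma_{j+1}^2\ge8^j$ for all $j\ge J-1$ and $\sum_{j\ge J}(\epsilon_j+2\eta_j)\le1/4$. Define
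$$\chi_j(t)=\sigma_t\tau_{t-j},\qquad\theta_j(t)=\operatorname{sign}\sum_{i=1}^{n_j}\chi_{j+1}\big(t-(j+2)i\big).\tag{9}$$
The variable $\theta_j(t)$ is $\mathcal F_{t-j-2}$-measurable and uses only the last $N_j=(j+2)(n_j+1)$ returns.

Give $y_t$ the conditional density
$$1+\tfrac14\theta_{J-1}(t)\operatorname{sign}(r)+\sum_{j\ge J}\Big[\epsilon_j\theta_j(t)\ell_{k_j}(x)+\eta_je_{k_j}(x_{t-1})\ell_{k'_j}(x)+\eta_je_{k'_j}(x_{t-1})\tau_{t-j}\,\sigma(r)\Big].\tag{10}$$

**Regularity.** This density lies in $[1/2,3/2]$. It satisfies (S) because $\sum_j(\epsilon_jk_j^a+\eta_j(k_j')^a)<\infty$. In the sum of Lemma 4, the three terms of level $j$ contribute at most constant multiples of
$$\mu^{-BN_j}e^{-k_j/4},\qquad k_j^Be^{-k'_j/4},\qquad\eta_j(k'_j\mu^{-j})^B.$$
Each is summable for every $B$; for the first, note that $k_j/N_j\to\infty$. So the oracle has the stated smoothness.

**The relay.** Consider any stationary law. Orthonormality gives $\mathbb E[\tau_t\mid\mathcal F_{t-1}]=0$. Together with (7), it also gives
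$$\mathbb E[\sigma_t\mid\mathcal F_{t-1}]=\sum_{i\ge J}\eta_ie_{k'_i}(x_{t-1})\tau_{t-i},$$
$$\mathbb E[e_{k'_i}(x_{t-1})\mid\mathcal F_{t-2}]=\kappa\eta_ie_{k_i}(x_{t-2}),\qquad\mathbb E[e_{k_i}(x_{t-2})\mid\mathcal F_{t-3}]=\kappa\epsilon_i\theta_i(t-2).$$
Consequently,
$$\mathbb E[\sigma_t\mid\mathcal F_{t-3}]=\sum_{i\ge J}\gamma_i\theta_i(t-2)\tau_{t-i}.\tag{11}$$
Each summand has mean zero, so $\mathbb E\sigma_t=0$.

Multiply (11) by $\tau_{t-j}$, where $j\ge J$. For $i\ne j$, the more recent of $\tau_{t-i}$ and $\tau_{t-j}$ is a fair sign given its past. That past determines the other sign and $\theta_i(t-2)$. All cross terms therefore vanish on conditioning, and
$$\mathbb E[\chi_j(t)\mid\mathcal F_{t-j-1}]=\gamma_j\theta_j(t-2).\tag{12}$$

**Two boundary conditions.** Fix $\varsigma\in\{\pm1\}$ and $l\ge J$. Replace $\theta_l$ in (10) by the constant $\varsigma$, and take a stationary law of the modified model. Equations (11) and (12) remain valid. Let $\delta_j=\mathbb P(\theta_j(t)\ne\varsigma)$, so that $\delta_l=0$.

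Fix $J-1\le j<l$ and write $u_i=t-(j+2)i$. By (12), the sum in (9) equals
$$\gamma_{j+1}\sum_{i=1}^{n_j}\theta_{j+1}(u_i-2)+M,$$
where $M$ is a sum of martingale differences with variance at most $n_j$. Its sign is $\varsigma$ unless at least a quarter of these $\theta_{j+1}$ differ from $\varsigma$, or $|M|\ge n_j\gamma_{j+1}/2$. Markov's and Chebyshev's inequalities give
$$\delta_j\le4\delta_{j+1}+\frac4{n_j\gamma_{j+1}^2}\le4\delta_{j+1}+4\cdot8^{-j}.$$
Iterating, we find $\delta_{J-1}\le8^{2-J}\le1/64$. By (6) and (10),
$$\varsigma\,\mathbb Er_t=\tfrac38\,\varsigma\,\mathbb E\theta_{J-1}(t)\ge\tfrac38\big(1-\tfrac1{32}\big)>\tfrac13.$$

As $l\to\infty$, the modified densities converge uniformly to (10). By compactness and the Feller property, a subsequence of their stationary laws converges weakly to a stationary law of (10). The bound $\varsigma\,\mathbb Er_0\ge1/3$ passes to the limit. The two choices of $\varsigma$ prove Theorem 2(2). ∎

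### 5.4 Finite Windows

It remains to prove the lower bound in Theorem 3(2). For large $s$, let $j$ be the largest index with $N_j\le s$. Then $n_j\gamma_j^2=s^{1-2a-o(1)}$.

In (10), keep only the constant $1$ and the three terms of level $j$. In the definition (9) of $\theta_j$, replace $\chi_{j+1}$ by $\chi_j$, so that the level reads its own output. The regularity estimates above hold uniformly in $j$. From any past, the relay gives
$$\mathbb E[\chi_j(u)\mid\mathcal F_{u-3}]=\gamma_j\theta_j(u-2)\qquad(u\ge3).$$

Start from a past whose returns all equal $2\varsigma$. Then $\chi_j(u)=\varsigma$ for $u\le0$. Suppose $\theta_j(v)=\varsigma$ for all $v<t$. At most one time in the sum defining $\theta_j(t)$ lies in $\{1,2\}$. Hence $\varsigma$ times that sum is at least
$$n_j\gamma_j-2+M_t,$$
where $M_t$ is a sum of at most $n_j$ martingale differences bounded by $2$.

For large $s$ we have $n_j\gamma_j>4$, so a first change of $\theta_j$ at time $t$ requires $M_t\le-n_j\gamma_j/2$. By Azuma's inequality, this has probability at most $\exp(-n_j\gamma_j^2/32)$.

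The event $\{\theta_j(n+s+1)=1\}$ depends only on times after $n$. Comparing the two values of $\varsigma$ and taking a union bound gives
$$\Delta(n)\ge1-2(n+s+1)\exp(-n_j\gamma_j^2/32).$$
Thus $t_{\rm mix}\ge\exp(s^{1-2a-o(1)})$. ∎

## 6 Conclusion

For joint models of tick-valued returns and continuous queues, a contractive encoder and a smooth oracle do not imply exponential mixing. Under Assumption 1 with an untruncated state, they guarantee strong mixing exactly when the queue densities have smoothness above one half. They guarantee a unique stationary law exactly when that smoothness is at least one half. Below the threshold, the window length that contraction removes from the approximation exponent can return through a stretched-exponential mixing time.

These are worst-case results. They do not cover queue laws with atoms, and they do not show that fitted models behave like our examples. The worst-case mixing time for finite windows at $a=1/2$ remains open.

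## References

[1] J. Chen, F. Liu, M. Xu and L. Yang. Probabilistic limit order book forecasting with conditional diffusion models. arXiv:2610.25495, 2026.

[2] K. Rasul, C. Seward, I. Schuster and R. Vollgraf. Autoregressive denoising diffusion models for multivariate probabilistic time series forecasting. *ICML*, 2021.

[3] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[4] R. Pathak and T. Chakraborty. Deep generative spatiotemporal engression for probabilistic forecasting of epidemics. arXiv:2603.07108, 2026.

[5] R. Douc, P. Doukhan and E. Moulines. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* 123, 2013.

[6] P. Doukhan, M. H. Neumann and L. Truquet. Stationarity and ergodic properties for some observation-driven models in random environments. arXiv:2007.07623, 2020.

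[7] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1988.

[8] A. Johansson and A. Öberg. Square summability of variations of g-functions and uniqueness of g-measures. *Math. Res. Lett.* 10, 2003.

[9] C. Gallesco and D. Y. Takahashi. Mixing rates for potentials of non-summable variations. arXiv:2006.06824, 2020.

[10] A. Johansson, A. Öberg and M. Pollicott. Unique Bernoulli g-measures. arXiv:1004.0650, 2010.

[11] N. Berger, D. Conache, A. Johansson and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

[12] M. Bramson and S. Kalikow. Nonuniqueness in g-functions. *Israel J. Math.* 84, 1993.

[13] N. Berger, C. Hoffman and V. Sidoravicius. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. arXiv:math/0312344, 2003.

[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

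[15] Z. Ditzian and V. Totik. *Moduli of Smoothness*. Springer, 1987.

[16] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[17] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.
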